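# Limits of Self-Generated Prior Information for ℓ₁-Based Grant-Free NOMA Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*— A grant-free receiver can feed the users that pass the cyclic redundancy check (CRC) back to its channel estimator as known support. This prior information is correct, but it is selected by the same interference and noise that the next round must overcome. We study its value for ℓ₁ estimators in a real-valued, collision-free model with Gaussian pilots, where a user passes when its relative channel error is below a tolerance τ. First, we consider noisy observations and a pilot length proportional to the number M of pilots. If the first round is optimally tuned and τ is sufficiently small, the feedback strictly increases the limiting mean squared error for every tuning of the second round. Second, we consider noiseless observations with K active users, K → ∞ and M/K → ∞. For continuous fading with mass near zero, we obtain the exact data recovery ratio after any fixed number of rounds, and hence a sharp pilot-length threshold. For equal amplitudes and τ ≤ 1/2, even unlimited feedback leaves the threshold at 2K ln(M/K) to first order.**

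***Index Terms*— Grant-free access, compressive sensing, partially known support, selection bias, phase transition.**

## I. Introduction

In massive machine-type communication, only a small part of the devices transmit at one time. Grant-free non-orthogonal multiple access (NOMA) exploits this by treating activity detection and channel estimation as a compressive sensing (CS) problem.

Bai *et al.* [1] improve this receiver with a feedback loop. Users whose data pass the CRC are declared active, and the channel is estimated again without thresholding their coefficients. Their network, M-PIAN, unfolds the resulting ℓ₁ problem, and their analysis treats the verified users as a given set. This raises a question that we have not found in the literature: *what is prior information worth when the receiver has selected it from the same observation?*

Prior information from an outside source is well studied. Vaswani and Lu [2] introduce modified-CS, and Gaussian measurement bounds appear in [3], [4]. These results do not say which users, or how many, a CRC will supply. Wang and Yin [5] detect the support from earlier estimates, but obtain no recovery guarantee for the whole loop. Khajehnejad *et al.* [6] prove that two-step reweighting improves the ℓ₁ threshold for many amplitude laws, without determining the new threshold. They also note that no gain is predicted or observed for equal amplitudes. Without feedback, the ℓ₁ threshold for K ≪ M is 2K ln(M/K) [7], and Takeuchi [8] analyzes Bayesian message passing at sublinear sparsity.

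Exact error formulas begin with the analysis of the Lasso in [9]. Estimators that reuse their data in a second stage are studied by the replica method in [10], and rigorously in [11], [12]. Our Theorem 1 belongs to this line of work and uses established message-passing tools. We prove it in full because the CRC rule is discontinuous and leaves some coefficients unpenalized.

The main contributions are as follows.

1) We prove that correct feedback can make the channel estimate worse. In the noisy proportional regime with Gaussian pilots, this always happens when the first round is optimally tuned and the tolerance is small enough. The error also grows on the unverified indices (Theorems 1 and 2).
2) We give a deterministic bound on the total amplitude of the verified users. It holds for the constrained ℓ₁ receiver with any pilots and any number of rounds (Theorem 3).
3) For noiseless Gaussian pilots, K ≪ M and continuous fading with mass near zero, we find the exact recovery ratio after each fixed number of rounds and the resulting threshold (Theorem 4).
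4) In the same regime, unlimited feedback cannot remove the factor ln(M/K). With equal amplitudes and τ ≤ 1/2, it does not even improve the constant (Theorem 5).

Section II describes the system. Section III states the results, Section IV evaluates the thresholds, and Section V concludes. The proofs are in the appendices.

Bold letters denote vectors and matrices. The restriction of $\mathbf x$ to a set $\mathcal T$ is $\mathbf x_{\mathcal T}$, and $\mathbf P_{\mathcal T}$ holds the corresponding columns of $\mathbf P$. We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm. Soft thresholding is $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$, and $\operatorname{clip}(x;\theta)=x-\eta(x;\theta)$. "With high probability" means with probability tending to one.

## II. System Description

### A. System Model

The base station receives
$$\mathbf y=\mathbf P\mathbf h+\mathbf n,\qquad \mathbf P\in\mathbb R^{l_p\times M},$$
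where $l_p$ is the pilot length. The support $\mathcal M$ of $\mathbf h$ has size $K$. We assume that active users choose distinct pilots.

To isolate the effect of channel estimation, we take despreading to be ideal. A symbol $d$ of user $i$ is then equalized to $dh_i/\hat h_i$. Consider the alphabet $\{\pm1,\pm3,\dots,\pm(Q-1)\}$ with $Q\ge4$. The binding decision boundary is $Q-2$, so all symbols fall strictly inside their decision regions if and only if
$$|\hat h_i-h_i|<\tau|h_i|,\tag{1}$$
where $\tau=1/(Q-2)\le1/2$. We adopt (1), with any $\tau\in(0,1)$, as the model of the CRC. An inactive index never passes, so the feedback contains no errors.

### B. CS-Based Receiver With Feedback

Let $\mathcal T_0=\emptyset$. Round $r$ computes any minimizer $\hat{\mathbf h}^r$ of the constrained problem in [1, Eq. (9)],
$$\min_{\mathbf x}\ \|\mathbf x_{\mathcal T_{r-1}^c}\|_1\quad\text{s.t.}\quad\|\mathbf y-\mathbf P\mathbf x\|^2\le\varepsilon,\tag{2}$$
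or of its penalized form,
$$\min_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf P\mathbf x\|^2+\lambda_r\|\mathbf x_{\mathcal T_{r-1}^c}\|_1.\tag{3}$$
The indices at which $\hat{\mathbf h}^r$ satisfies (1) are added to $\mathcal T_{r-1}$ to form $\mathcal T_r$. The data recovery ratio is $|\mathcal T_r|/K$.

Let $0<s\le\|\mathbf P\|^{-2}$. With weights $s\mathbf P^T$ and $\mathbf I-s\mathbf P^T\mathbf P$ and threshold $s\lambda_r$, M-PIAN is the proximal gradient method for (3). Our results concern (2) and (3), and we make no claim about arbitrary learned weights.

## III. Theoretical Analysis

### A. Accuracy of the Second Round

*Assumption 1:* $M\to\infty$ and $l_p/M\to\delta\in(0,1)$. The entries of $\mathbf P$ are i.i.d. $\mathcal N(0,1/l_p)$, and those of $\mathbf n$ are i.i.d. $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$. The entries of $\mathbf h$ are i.i.d. copies of a sub-Gaussian variable $H$ with $\Pr(H\ne0)>0$. The three arrays are independent.

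The first round is a Lasso. Let $Z_1\sim\mathcal N(0,\sigma_1^2)$ be independent of $H$, and put
$$X_1=\eta(H+Z_1;\theta_1),\qquad e_1=X_1-H,\qquad p_1=\Pr(X_1\ne0).$$
By [9], each $\lambda_1>0$ determines a unique positive pair $(\sigma_1,\theta_1)$ with
$$\sigma_1^2=\sigma_0^2+\mathbb Ee_1^2/\delta,\qquad\lambda_1=\theta_1(1-p_1/\delta),\tag{4}$$
and $\|\hat{\mathbf h}^1-\mathbf h\|^2/M\to\mathbb Ee_1^2$. Define
$$U=Z_1-e_1=\operatorname{clip}(H+Z_1;\theta_1),\qquad\mathcal C=\{|e_1|<\tau|H|\},\qquad q=\Pr(\mathcal C).$$

*Definition 1 (Scalar Model of the Second Round):* Let $G\sim\mathcal N(0,1)$ be independent of $(H,Z_1)$. For $a,\kappa\in\mathbb R$ and $b,\theta_2>0$, put
$$Z_2=aZ_1+bG,\qquad X_2=\eta(H+Z_2-\kappa U;\ \theta_2 1_{\mathcal C^c}),$$
together with $e_2=X_2-H$, $p_2=\Pr(X_2\ne0)$ and $\sigma_2^2=\mathbb EZ_2^2$. The parameters are *consistent* if
$$\mathbb EZ_jZ_2=\sigma_0^2+\mathbb Ee_je_2/\delta\qquad(j=1,2),\tag{5}$$
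$$\lambda_2=\theta_2(1-p_2/\delta),\tag{6}$$
$$\mathbb Ee_2Z_1=\sigma_1^2\,[ap_2+\kappa(\delta-p_2)].\tag{7}$$

*Theorem 1 (Two-Round Law):* Under Assumption 1, consistent parameters exist for all $\lambda_1,\lambda_2>0$ and $\tau\in(0,1)$. For receiver (3), the empirical law of $(h_i,\hat h_i^1,\hat h_i^2,1_{i\in\mathcal T_1})$ converges to the law of $(H,X_1,X_2,1_{\mathcal C})$. The convergence is in probability in the quadratic Wasserstein distance.

The term $\kappa U$ is the memory of the first round. An analogous correction occurs in [12]. Theorem 1 gives the limits
$$\mathrm{MSE}_r=\lim\frac{\|\hat{\mathbf h}^r-\mathbf h\|^2}{M},\qquad\mathrm{MSE}_2^{\rm u}=\lim\frac{\|(\hat{\mathbf h}^2-\mathbf h)_{\mathcal T_1^c}\|^2}{M},\qquad q=\lim\frac{|\mathcal T_1|}{M}>0.$$
A unique penalty $\lambda_*>0$ minimizes $\mathrm{MSE}_1$, as shown in Appendix B.

*Theorem 2 (Correct Feedback Increases the Error):* Under Assumption 1, let $\lambda_1=\lambda_*$. There are $\tau_0,c_0>0$, depending only on $\delta$, $\sigma_0$ and the law of $H$, such that for all $\tau<\tau_0$ and all $\lambda_2>0$,
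$$\mathrm{MSE}_2\ge\mathrm{MSE}_1+\theta_1^2q,\qquad\mathrm{MSE}_2^{\rm u}\ge\mathrm{MSE}_1+c_0q.\tag{8}$$

The cause is selection bias. A correctly detected user has error $Z_1-\theta_1\operatorname{sign}H$. If a strong user is chosen independently of $Z_1$, removing its threshold lowers its mean squared error from about $\sigma_1^2+\theta_1^2$ to $\sigma_1^2$. A strict CRC instead chooses the users whose noise happens to cancel the shrinkage. Removing their threshold raises their squared error from nearly zero to $\theta_1^2$. The second inequality in (8) shows that this error then interferes with the other indices.

Theorem 2 concerns the channel estimate. The number of verified users cannot decrease, because they are retained.

### B. Number of Verified Users

Let $F(\mathcal T)$ be the optimal value of (2) when the known set is $\mathcal T$.

*Theorem 3 (Amplitude Budget):* Consider receiver (2) with any $\mathbf P,\mathbf h,\mathbf n$ and a fixed $\varepsilon$ for which it is feasible. Then $F(\mathcal T_r)+(1-\tau)\|\mathbf h_{\mathcal T_r}\|_1$ is nonincreasing in $r$. In particular, for every $r$,
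$$(1-\tau)\|\mathbf h_{\mathcal T_r}\|_1\le\|\hat{\mathbf h}^1\|_1.$$

Thus the first estimate limits what all later rounds can verify. For sporadic activity we obtain sharp results.

*Assumption 2:* $K\to\infty$, $M/K\to\infty$, and
$$\frac{l_p}{2K\ln(M/K)}\to\rho\in(0,\infty).$$
The matrix $\mathbf P$ has i.i.d. $\mathcal N(0,1/l_p)$ entries and is independent of $\mathbf h$. The active amplitudes $|h_i|$ are i.i.d. copies of $V>0$ with $\mathbb EV^2<\infty$. There is no noise, and the receiver is (2) with $\varepsilon=0$.

*Theorem 4 (Threshold Under Fading):* Under Assumption 2, suppose that the distribution function of $V$ is continuous and positive on $(0,\infty)$. Set $\vartheta_0=\infty$, and let $\vartheta_r$ be the largest $\vartheta\ge0$ with
$$\rho\vartheta^2=\mathbb E\big[\min(V^2,\vartheta^2);\ \tau V\le\vartheta_{r-1}\big].\tag{9}$$
For each fixed $r$, $|\mathcal T_r|/K\to\Pr(\tau V>\vartheta_r)$ in probability. Define
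$$\rho^*=\sup_{\vartheta>0}\ \mathbb E\big[\min(V^2/\vartheta^2,1);\ \tau V\le\vartheta\big].\tag{10}$$
If $\rho>\rho^*$, there is a fixed $r$ for which $\hat{\mathbf h}^r=\mathbf h$ with high probability. If $\rho<\rho^*$, then $\sup_r\Pr(\tau V>\vartheta_r)<1$.

Theorem 4 leaves open whether a few lucky users per round can accumulate over very many rounds. The next result has no restriction on the number of rounds.

*Theorem 5 (Unlimited Feedback):* Under Assumption 2, the following hold.

(a) With high probability,
$$\sup_r\frac{\|\mathbf h_{\mathcal T_r}\|_1}{\|\mathbf h\|_1}\le\frac{\sqrt{\rho\,\mathbb EV^2}}{(1-\tau)\,\mathbb EV}+o(1).$$

(b) Let $V\equiv1$ and $\tau\le1/2$. If $\rho>1$, the first round is exact with high probability. If $\rho<1$, then $\sup_r|\mathcal T_r|/K\to0$ in probability.

Part (a) shows that recovering all users requires a pilot length of order $K\ln(M/K)$. Part (b) describes perfect power control: above the threshold the feedback is not needed, and below it the loop verifies a vanishing fraction of the users.

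## IV. Numerical Results

We evaluate Theorem 4 for Rayleigh amplitudes, where $V^2$ is exponential with mean one. With $x=\vartheta^2$, (10) becomes
$$\rho^*=\max_{x>0}\Big[\frac{1-e^{-x}}x-e^{-x/\tau^2}\Big].$$
By (9), the two-round threshold is the common value of $(1-e^{-x})/x$ and $1-e^{-x/\tau^2}$ at their crossing. The table lists the critical values of $\rho$ computed from these formulas. They are not simulation results.

| Alphabet | One round | Two rounds | Arbitrarily large fixed number of rounds |
|---|---|---|---|
| 4-PAM, $\tau=1/2$ | 1 | 0.82 | 0.66 |
| 8-PAM, $\tau=1/6$ | 1 | 0.96 | 0.93 |

For equal amplitudes every entry is 1, by Theorem 5.

## V. Conclusion

CRC feedback differs from outside prior information in two ways. Its selection is biased, and for small tolerances this makes an optimally tuned Lasso estimate worse. Its quantity is also limited, so that for noiseless sparse access it shortens Gaussian pilots by at most a constant factor. We have not determined $\tau_0$ in Theorem 2, nor whether $\rho^*$ remains the threshold when the number of rounds grows with $K$. Complex channels, collisions and learned weights are outside our analysis.

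## Appendix A
## Proof of Theorem 1

### Step 1: Existence

For $e\in L^2(H,Z_1,G)$ define
$$a(e)=\frac{\sigma_0^2+\mathbb Eee_1/\delta}{\sigma_1^2},\qquad A(e)=a\sigma_1-\frac{\mathbb EeZ_1}{\delta\sigma_1},\qquad\beta(e)=b(e)-\frac{\mathbb EeG}\delta,$$
where $b(e)\ge0$ is given by
$$b^2=(1-a)^2\sigma_0^2+\|e-ae_1\|^2/\delta=\sigma_0^2+\|e\|^2/\delta-a^2\sigma_1^2.$$
Since $b$ is the norm of an affine function, the functional
$$\mathcal L(e)=\tfrac\delta2A^2+\tfrac\delta2\beta_+^2+\lambda_2\,\mathbb E[|H+e|;\mathcal C^c]$$
is convex and continuous. Its form is suggested by Gordon's min-max method, which the proof does not use.

We first show that $\mathcal L$ is coercive. Otherwise $\mathcal L$ is bounded along a sequence with $\|e\|\to\infty$, and $e/\|e\|$ has a weak limit point $v$. It satisfies $\|v\|\le1$ and $v=0$ off $\mathcal C$. Dividing the upper bound on $\beta$ by $\|e\|$ and passing to the limit gives
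$$\delta\le(\mathbb EvG)^2+(\mathbb Eve_1/\sigma_1)^2.$$
The variables $G1_{\mathcal C}$ and $e_11_{\mathcal C}/\sigma_1$ are orthogonal. By (4) and $q\le p_1$, both have squared norm below $\delta$. This contradicts Bessel's inequality. Hence a minimizer $e$ exists.

Below, $\xi\in1_{\mathcal C^c}\,\partial|H+e|$ is the subgradient in its optimality condition. Suppose that $\beta\le0$. The condition then reads $AU/\sigma_1=\lambda_2\xi$. On $\mathcal C$ we have $\xi=0$ and $|U|=\theta_1$, so $A=0$ and $\xi\equiv0$. Thus $e=-H$ off $\mathcal C$, and
$$\mathbb EeG=\mathbb E[(e-ae_1)G;\mathcal C]\le b\sqrt{q\delta}.$$
Since $q<\delta$, the inequality $\beta\le0$ forces $b=0$, that is, $e=e_1$. But $X_1$ does not vanish almost surely off $\mathcal C$, a contradiction.

Therefore $\beta>0$. Also $b>0$, because $b=0$ implies $e=e_1$ and $\beta=0$. The optimality condition is now
$$-AU/\sigma_1+\beta\big[(e-ae_1)/b-G\big]+\lambda_2\xi=0.$$
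Put $\theta_2=\lambda_2b/\beta$ and $\kappa=a-bA/(\beta\sigma_1)$. The condition becomes $e=Z_2-\kappa U-\theta_2\xi$, which means that $e=e_2$. The definitions of $a$ and $b$ give (5). Gaussian integration by parts gives $\mathbb Ee_2G=bp_2$, so $\beta/b=1-p_2/\delta$ and (6) holds. Finally, $A/\sigma_1=(a-\kappa)(1-p_2/\delta)$ is (7).

### Step 2: Message passing

Let $f(z,H)=(e_1,e_2)^T$, regarded as a function of $z=(Z_1,Z_2)^T$. The covariance $\boldsymbol\Sigma$ of $z$ is nonsingular. The linear regression of $e_1$ on $z$ is $p_1Z_1$. By (7) and $\mathbb Ee_2G=bp_2$, that of $e_2$ is $\kappa(\delta-p_2)Z_1+p_2Z_2$. Consequently $\mathbf B=\delta^{-1}\mathbb E[fz^T]\boldsymbol\Sigma^{-1}$ satisfies
$$\mathbf I-\mathbf B=\begin{pmatrix}\lambda_1/\theta_1&0\\-\kappa\lambda_2/\theta_2&\lambda_2/\theta_2\end{pmatrix}.\tag{11}$$

Obtain a Lipschitz function $f_\gamma$ by replacing $1_{\mathcal C}$ with $\chi_\gamma=\min\{1,(\tau|H|-|e_1|)_+/\gamma\}$. Let $\mathbf Z^0\in\mathbb R^{M\times2}$ have fresh i.i.d. $\mathcal N(0,\boldsymbol\Sigma)$ rows, and let $\mathbf R^{-1}=0$. Applying $f_\gamma$ by rows, iterate
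$$\mathbf D^t=f_\gamma(\mathbf Z^t,\mathbf h),\quad\mathbf R^t=\mathbf n\mathbf 1^T-\mathbf P\mathbf D^t+\mathbf R^{t-1}\mathbf B_t^T,\quad\mathbf Z^{t+1}=\mathbf D^t+\mathbf P^T\mathbf R^t.$$

We use the state evolution theorem for matrix-valued message passing [13], [14] in the following form. Let $z^0\sim\mathcal N(0,\boldsymbol\Sigma)$ be independent of $H$. Let $(z^t)_{t\ge1}$ be centered, jointly Gaussian and independent of $(H,z^0)$, with
$$\mathbb Ez^{s+1}(z^{t+1})^T=\sigma_0^2\mathbf 1\mathbf 1^T+\delta^{-1}\mathbb Ef_\gamma(z^s,H)f_\gamma(z^t,H)^T.\tag{12}$$
Take $\mathbf B_t=\delta^{-1}\mathbb E\,\partial_zf_\gamma(z^t,H)$. Then, for fixed $t$, the empirical law of the rows of $(\mathbf h,\mathbf Z^0,\dots,\mathbf Z^t)$ converges in quadratic Wasserstein distance to the law of $(H,z^0,\dots,z^t)$. Moreover, $(\mathbf R^s)^T\mathbf R^t/l_p$ converges to (12). Both limits hold in probability.

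For each $H$, $f_\gamma\to f$ locally uniformly off a closed null set of $z$, and $\|f_\gamma\|\le C(1+\|z\|)$. By induction on $t$, the covariances therefore converge as $\gamma\downarrow0$ to those obtained with $f$. In this limit, (4) and (5) show that every $z^t$ has covariance $\boldsymbol\Sigma$. Integration by parts then gives $\mathbf B_t\to\mathbf B$.

Next we show that consecutive iterates merge, by the monotonicity argument used in [15], [9]. In the limit $\gamma\downarrow0$, the matrices $\boldsymbol\Gamma_t=\mathbb Ez^t(z^{t+1})^T$ satisfy $\boldsymbol\Gamma_0=0$ and $\boldsymbol\Gamma_{t+1}=\Psi(\boldsymbol\Gamma_t)$, where
$$\Psi(\boldsymbol\Gamma)=\sigma_0^2\mathbf 1\mathbf 1^T+\delta^{-1}\mathbb E\bar f\bar f^T,\qquad\bar f=\mathbb E[f(Y+Y',H)\mid Y,H].$$
Here $Y\sim\mathcal N(0,\boldsymbol\Gamma)$, $Y'\sim\mathcal N(0,\boldsymbol\Sigma-\boldsymbol\Gamma)$ and $H$ are independent. The map $\Psi$ is continuous and fixes $\boldsymbol\Sigma$. By Jensen's inequality it is monotone in the semidefinite order. Thus $\boldsymbol\Gamma_t$ increases to a fixed point $\boldsymbol\Sigma-\boldsymbol\Delta$, and
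$$\delta\boldsymbol\Delta=\mathbb E\operatorname{Cov}(f\mid Y,H).$$
The Gaussian Poincaré inequality gives $\delta\Delta_{11}\le p_1\Delta_{11}$, so $\Delta_{11}=\Delta_{12}=0$. Now only the second coordinate of $Y'$ varies, and $f$ is Lipschitz in that coordinate. The same inequality gives $\delta\Delta_{22}\le p_2\Delta_{22}$. Hence $\boldsymbol\Delta=0$.

From here on, $o(\cdot)$ refers to the limit $M\to\infty$, then $\gamma\downarrow0$, then $t\to\infty$. We have shown that $\mathbf Z^{t+1}-\mathbf Z^t$ and $\mathbf R^t-\mathbf R^{t-1}$ have norm $o(\sqrt M)$. Let $\mathbf x^j$ be $\mathbf h$ plus column $j$ of $\mathbf D^t$. The columns of $\mathbf Z^t-\mathbf D^t$ are $\theta_1\boldsymbol\xi^1$ and $\kappa\theta_1\boldsymbol\xi^1+\theta_2\boldsymbol\xi^2$, where
$$\xi_i^1\in\partial|x_i^1|,\qquad\xi_i^2\in(1-\chi_{\gamma,i})\,\partial|x_i^2|.$$
Since $\|\mathbf P\|\le C$ with high probability, the iteration and (11) give
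$$\|\mathbf P^T(\mathbf y-\mathbf P\mathbf x^j)-\lambda_j\boldsymbol\xi^j\|=o(\sqrt M),\qquad j=1,2.\tag{13}$$

### Step 3: From approximate optimality to the minimizer

We use a variant of the stability argument in [9]. Let $J$ be the objective in (3) with known set $\mathcal T$ and penalty $\lambda$. Let $\boldsymbol\xi$ be a subgradient of $\|\mathbf x_{\mathcal T^c}\|_1$ at $\mathbf x$ that satisfies (13). Suppose that, for a fixed $c>0$, the set
$$\mathcal I=\mathcal T\cup\{i:|\xi_i|>1-c\}$$
has size at most $(\delta-2c)M$. We claim that every minimizer is within $o(\sqrt M)$ of $\mathbf x$.

There is $s>0$ such that, with high probability, $\|\mathbf P\mathbf v\|\ge s\|\mathbf v\|$ for all $(\delta-c)M$-sparse $\mathbf v$. Indeed, a fixed unit vector has $\Pr(\|\mathbf P\mathbf v\|\le2s)\le(2s\sqrt{\mathrm e})^{l_p}$. The sparse unit vectors have an $(s/C)$-net of size at most $2^M(3C/s)^{(\delta-c)M}$, so a union bound applies for small $s$.

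If the claim fails, convexity gives $\mathbf d$ with $J(\mathbf x+\mathbf d)\le J(\mathbf x)$ and $\|\mathbf d\|=\omega\sqrt M$ for a fixed $\omega>0$. Expanding $J$ and using (13),
$$\tfrac12\|\mathbf P\mathbf d\|^2+\lambda c\|\mathbf d_{\mathcal I^c}\|_1=o(M).$$
Let $\mathbf d'$ be $\mathbf d_{\mathcal I^c}$ with its $\lfloor cM\rfloor$ largest entries removed. Then $\|\mathbf d'\|\le\|\mathbf d_{\mathcal I^c}\|_1/\sqrt{\lfloor cM\rfloor}=o(\sqrt M)$. The vector $\mathbf d-\mathbf d'$ is $(\delta-c)M$-sparse, and its image under $\mathbf P$ has norm $o(\sqrt M)$. Hence $\|\mathbf d\|=o(\sqrt M)$, a contradiction.

In round 1, the limiting density of $\mathcal I$ tends to $p_1<\delta$ as $c\downarrow0$. The claim gives $\|\hat{\mathbf h}^1-\mathbf x^1\|=o(\sqrt M)$. Indices with $h_i=0$ never pass, and the event $|e_1|=\tau|H|\ne0$ is null. Therefore $\chi_{\gamma,i}=1_{i\in\mathcal T_1}$ for all but $o(M)$ indices.

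Changing $\boldsymbol\xi^2$ on those indices makes it a subgradient for $\mathcal T_1$ and preserves (13). Because $b>0$, the limiting density of $\mathcal I$ in round 2 tends to $p_2<\delta$ as $c\downarrow0$. The claim gives $\|\hat{\mathbf h}^2-\mathbf x^2\|=o(\sqrt M)$, which completes the proof. ∎

## Appendix B
## Proof of Theorem 2

### Step 1: Optimal tuning

Let $R(\sigma,\theta)=\mathbb E(\eta(H+\sigma G;\theta)-H)^2$, which is continuous on $(0,\infty)\times[0,\infty]$. We need three facts of the kind developed in [16], and include their proofs. Write $Y=H+\sigma G$ and $e=\eta(Y;\theta)-H$.

(i) *The function $R(\sigma,\cdot)$ has a unique minimizer, which is finite and positive.* Scale so that $\sigma=1$. The density of $|Y|$ is $\varphi g$, where $\varphi$ is the normal density and $g(\theta)=2\mathbb E[\exp(-H^2/2)\cosh\theta H]$. Differentiation gives $\partial_\theta R=2\theta D$, with
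$$D=\Pr(|Y|>\theta)-\frac{\varphi g}\theta,\qquad D'=\frac{\varphi g}{\theta^2}\Big(1-\frac{\theta g'}g\Big).$$
By log-convexity, $\theta g'/g$ increases from $0$ to $\infty$. So $D$ rises from $-\infty$ and then decreases to $0$, and it changes sign exactly once.

(ii) *For fixed $\alpha>0$, $R(\sigma,\alpha\sigma)/\sigma^2$ is nonincreasing in $\sigma$. The derivative of $R(\sigma,\alpha\sigma)$ in $\sigma^2$ is positive and jointly continuous in $(\sigma,\alpha)$.* The first assertion holds because $e/\sigma$ is the projection of $-H/\sigma$ onto $[G-\alpha,G+\alpha]$. The derivative equals $\mathbb E[e^2/\sigma^2;|Y|>\alpha\sigma]$.

It follows that $(\sigma_0^2+\min_\theta R(\sigma,\theta)/\delta)/\sigma^2$ decreases strictly and continuously from $\infty$ to $0$. Let $\sigma_*$ be the point where it equals one, and let $\theta_*$ minimize $R(\sigma_*,\cdot)$. This gives the third fact.

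(iii) *If $\delta(\sigma^2-\sigma_0^2)\ge R(\sigma,\theta)$, then $\sigma\ge\sigma_*$. If also $\sigma=\sigma_*$, then the assumed inequality is an equality and $\theta=\theta_*$.*

At $(\sigma_*,\theta_*)$, use $e=\sigma_*G-\operatorname{clip}(Y;\theta_*)$, integration by parts and $\partial_\theta R=0$ to obtain
$$R=\sigma_*^2\Pr(|Y|>\theta_*)+\mathbb E[HY;|Y|\le\theta_*].$$
The last term is nonnegative and $R<\delta\sigma_*^2$, so $\Pr(|Y|>\theta_*)<\delta$. Thus $(\sigma_*,\theta_*)$ solves (4) for a positive penalty $\lambda_*$. By (iii), this is the unique optimal penalty. From now on $(\sigma_1,\theta_1)=(\sigma_*,\theta_*)$.

### Step 2: The memory term is small

We have $\mathcal C=\{|Z_1-\theta_1\operatorname{sign}H|<\tau|H|\}$. Hence $\Pr(\mathcal C\mid H)\le C\tau|H|$, and $q/\tau$ has a positive finite limit as $\tau\downarrow0$. It follows that
$$\mathbb E[H^2+Z_1^2+G^2;\mathcal C]\le Cq.\tag{14}$$
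All constants in this appendix are independent of $\tau$ and $\lambda_2$.

Let $\tilde X=\eta(H+Z_2-\kappa U;\theta_2)$, which equals $X_2$ off $\mathcal C$. Put $\tilde p=\Pr(\tilde X\ne0)$ and $p_0=\Pr(X_2\ne0,X_1=0)$. Integration by parts gives $\mathbb E\tilde XZ_1=\sigma_1^2(a\tilde p-\kappa p_0)$. Subtracting this from (7),
$$\kappa(\delta-p_2+p_0)=\sigma_1^{-2}\,\mathbb E(X_2-\tilde X)Z_1-a(p_2-\tilde p).$$
Here $\delta-p_2+p_0\ge\delta-p_1>0$, $0\le p_2-\tilde p\le q$, $|a|\le\sigma_2/\sigma_1$ and $b\le\sigma_2$. Also
$$|X_2-\tilde X|\le1_{\mathcal C}\,(|H|+|Z_2|+|\kappa|\theta_1).$$
By (14), $|\kappa|\le Cq(1+\sigma_2+|\kappa|)$. For small $\tau$ we conclude that
$$|\kappa|\le Cq(1+\sigma_2),\qquad\mathbb E[e_2^2;\mathcal C]\le Cq(1+\sigma_2^2).\tag{15}$$

### Step 3: Localization

Let $2\mu>0$ be the derivative in (ii) at $\sigma=\sigma_1$, $\alpha=\theta_1/\sigma_1$, and set $c_0=\mu\theta_1^2/(2\delta)$. Suppose that (8) fails along a sequence with $\tau\downarrow0$ and arbitrary penalties $\lambda_2$. Whichever inequality fails, we have
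$$\mathbb E[e_2^2;\mathcal C^c]\le\mathbb Ee_1^2+o(1).$$
By (5) and (15), $\sigma_2$ is bounded. Hence $\kappa=O(q)$ and $\sigma_2\le\sigma_1+o(1)$. Moreover $\|X_2-\eta(H+Z_2;\theta_2)\|\to0$, so
$$\delta(\sigma_2^2-\sigma_0^2)=R(\sigma_2,\theta_2)+o(1).$$
Applying (iii) to the limit points gives $\sigma_2\to\sigma_1$ and $\theta_2\to\theta_1$.

Let $Z'$ be the limit of $Z_2$ along a subsequence on which $(a,b)$ converges. By (4) and (5),
$$\delta\,\mathbb E(Z'-Z_1)^2=\mathbb E\big(\eta(H+Z';\theta_1)-\eta(H+Z_1;\theta_1)\big)^2\le p_1\mathbb E(Z'-Z_1)^2.$$
The inequality follows from the Hermite expansion, since $Z'$ and $Z_1$ have equal variance and $1-x^k\le k(1-x)$ on $[-1,1]$. Thus $Z'=Z_1$, so $a\to1$ and $b\to0$.

### Step 4: First-order expansion

Put $\bar\theta=\theta_2+\kappa\theta_1$ and $\bar e=\eta(H+Z_2;\bar\theta)-H$. Off $\mathcal C$, we have $|e_2-\bar e|\le2|\kappa|\theta_1=O(q)$. The two errors are equal there whenever
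$$\big||H+Z_1|-\theta_1\big|>|Z_2-Z_1|+|\theta_2-\theta_1|+|\kappa|\theta_1.$$
This event has probability $1-o(1)$, so $\|(e_2-\bar e)1_{\mathcal C^c}\|=o(q)$.

By (14), both $\mathbb E[e_1^2;\mathcal C]$ and $\mathbb E[(Z_2-Z_1)^2;\mathcal C]$ are $o(q)$. On $\mathcal C$ we have $|U|=\theta_1$ and
$$e_2=(1-\kappa)U+e_1+(Z_2-Z_1),\qquad|\bar e|\le|e_1|+|Z_2-Z_1|+|\bar\theta-\theta_1|.$$
Combining these estimates gives
$$\mathbb E[e_2^2;\mathcal C]=\theta_1^2q+o(q),\qquad\mathbb E[e_2^2;\mathcal C^c]=R(\sigma_2,\bar\theta)+o(q).\tag{16}$$

By (5) and (16), eventually $\delta(\sigma_2^2-\sigma_0^2)>R(\sigma_2,\bar\theta)$. So $\sigma_2>\sigma_1$ by (iii). Then (ii) and the optimality of $\theta_1$ give
$$R(\sigma_2,\bar\theta)\ge R(\sigma_1,\bar\theta\sigma_1/\sigma_2)+\mu(\sigma_2^2-\sigma_1^2)\ge\mathbb Ee_1^2+\mu(\sigma_2^2-\sigma_1^2).\tag{17}$$
From (16) and (17), $\delta(\sigma_2^2-\sigma_1^2)=\mathbb Ee_2^2-\mathbb Ee_1^2\ge\theta_1^2q-o(q)$. Substituting this back into (17) yields
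$$\mathrm{MSE}_2^{\rm u}\ge\mathrm{MSE}_1+(2c_0-o(1))q,\qquad\mathrm{MSE}_2\ge\mathrm{MSE}_1+(\theta_1^2+2c_0-o(1))q.$$
This contradicts the failure of (8). ∎

## Appendix C
## Proofs of Theorems 3–5

*Proof of Theorem 3:* The vector $\hat{\mathbf h}^r$ remains feasible in the next round, and each newly verified index has $|\hat h_i^r|\ge(1-\tau)|h_i|$. Hence
$$F(\mathcal T_r)\le\|\hat{\mathbf h}^r_{\mathcal T_r^c}\|_1\le F(\mathcal T_{r-1})-(1-\tau)\|\mathbf h_{\mathcal T_r\setminus\mathcal T_{r-1}}\|_1.$$
The last assertion follows from $F\ge0$ and $F(\emptyset)=\|\hat{\mathbf h}^1\|_1$. ∎

For the other two theorems, define the norm
$$N(\mathbf r)=\min\{\|\mathbf x\|_1:\mathbf P_{\mathcal M^c}\mathbf x=\mathbf r\}.$$
The following Dvoretzky-type lemma does not involve the verified set. It therefore covers all adaptively chosen sets at once.

*Lemma 1:* Under Assumption 2, with high probability, $N(\mathbf P_{\mathcal M}\mathbf e)=(1+o(1))\sqrt{\rho K}\,\|\mathbf e\|$ uniformly over $\mathbf e\in\mathbb R^K$.

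*Proof:* Let $\alpha=\sqrt{2\ln(M/K)}$ and fix $\zeta\in(0,1)$. For a fixed unit vector $\mathbf r$, rotation invariance shows that $\sqrt{l_p}/N(\mathbf r)$ is distributed as
$$W=\max\{\langle\mathbf u,\mathbf x\rangle:\|\mathbf x\|_1\le1,\ \mathbf P'\mathbf x=0\}.$$
Here $\mathbf u\in\mathbb R^{M-K}$ is standard Gaussian, and $\mathbf P'$ is an independent Gaussian matrix with $l_p-1$ rows.

The Kashin–Garnaev–Gluskin bound [17, Chs. 9–10] states that, with probability at least $1-2\exp(-cm)$, every $\mathbf x$ in the kernel of an $m\times n$ Gaussian matrix satisfies $\|\mathbf x\|\le C\sqrt{\ln(\mathrm en/m)/m}\,\|\mathbf x\|_1$. For $\mathbf P'$ this factor is at most $C/\sqrt K$, so
$$W\le\alpha+C\|\eta(\mathbf u;\alpha)\|/\sqrt K.$$
We have $\mathbb E\|\eta(\mathbf u;\alpha)\|^2\le M\exp(-\alpha^2/2)=K$. Gaussian concentration then gives $W\le(1+\zeta)\alpha$, except with probability $\exp(-\Omega(l_p))$.

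The number of entries with $u_j\ge(1-\zeta)\alpha$ is binomial with mean at least $cK(M/K)^\zeta/\alpha\gg l_p$. It is therefore at least $4l_p$, except with probability $\exp(-\Omega(l_p))$. By Wendel's theorem [18], the convex hull of $n$ independent standard Gaussian points in $\mathbb R^d$ misses the origin with probability $\Pr(\operatorname{Bin}(n-1,1/2)<d)$. For $4l_p$ of the corresponding columns of $\mathbf P'$, this is at most $\exp(-l_p/2)$. A convex combination equal to zero gives $W\ge(1-\zeta)\alpha$.

Now condition on $\mathbf P_{\mathcal M}$. The unit sphere of its range has a $\zeta$-net of size at most $(3/\zeta)^K=\exp(o(l_p))$, so both bounds hold on the net. Since $N$ is a norm, they extend to the sphere with relative error $O(\zeta)$. Finally, $\sqrt{l_p}/\alpha\sim\sqrt{\rho K}$, and the singular values of $\mathbf P_{\mathcal M}$ tend to one because $K/l_p\to0$. Let $\zeta\downarrow0$. ∎

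We work on events of probability tending to one on which Lemma 1 holds and the empirical amplitude law converges together with its second moment. All estimates below are uniform over $\mathcal T\subseteq\mathcal M$.

Let $\mathcal U=\mathcal M\setminus\mathcal T$, and let $\hat{\mathbf h}$ solve (2) with known set $\mathcal T$. Then $\mathbf e=(\mathbf h-\hat{\mathbf h})_{\mathcal M}$ minimizes $\|(\mathbf h-\mathbf e)_{\mathcal U}\|_1+N(\mathbf P_{\mathcal M}\mathbf e)$, with value $F(\mathcal T)$. Define
$$\Phi(\mathbf e')=\|(\mathbf h-\mathbf e')_{\mathcal U}\|_1+\sqrt{\rho K}\,\|\mathbf e'\|.$$
Comparison with zero shows that the minimizers of both functions have norm $O(\sqrt K)$. Thus
$$\Phi(\mathbf e)=\min\Phi+o(K),\qquad F(\mathcal T)=\min\Phi+o(K).\tag{18}$$
Put $\vartheta=\|\mathbf e\|/\sqrt{\rho K}=O(1)$ and fix $\zeta>0$. We record three consequences.

(P1) *If $|\mathcal U|\le(\rho-\zeta)K$, then $\hat{\mathbf h}=\mathbf h$.* Indeed, every $\mathbf e'\ne0$ has $N(\mathbf P_{\mathcal M}\mathbf e')>\sqrt{|\mathcal U|}\,\|\mathbf e'\|\ge\|\mathbf e'_{\mathcal U}\|_1$.

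(P2) *If $|\mathcal U|\ge(\rho+\zeta)K$, then $\vartheta$ is bounded away from zero.* For a small fixed $s>0$, there are $n\ge(\rho+\zeta/2)K$ indices in $\mathcal U$ with $|h_i|\ge s$. Take $e_i'=s\operatorname{sign}h_i$ on them and zero elsewhere. Then
$$\min\Phi\le\|\mathbf h_{\mathcal U}\|_1-s\big(n-\sqrt{\rho Kn}\big)=\|\mathbf h_{\mathcal U}\|_1-\Omega(K),$$
whereas $\Phi(\mathbf e)\ge\|\mathbf h_{\mathcal U}\|_1-\sqrt\rho\,K\vartheta$. Now apply (18).

(P3) *With $\mathbf h_{\mathcal U}$ extended by zero,*
$$\|\mathbf e-\operatorname{clip}(\mathbf h_{\mathcal U};\vartheta)\|^2=o(K),\qquad\rho\vartheta^2=\frac1K\sum_{i\in\mathcal U}\min(h_i^2,\vartheta^2)+o(1).$$
This is trivial if $\vartheta=0$. Otherwise $\sqrt{\rho K}\|\mathbf e'\|\le\|\mathbf e'\|^2/(2\vartheta)+\rho K\vartheta/2$, with equality at $\mathbf e$. By (18), $\mathbf e$ minimizes $\|(\mathbf h-\mathbf e')_{\mathcal U}\|_1+\|\mathbf e'\|^2/(2\vartheta)$ up to $o(K)$. This function is $(1/\vartheta)$-strongly convex with minimizer $\operatorname{clip}(\mathbf h_{\mathcal U};\vartheta)$, which proves the first relation. Taking norms gives the second.

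*Proof of Theorem 4:* We show by induction that $\mathcal M\setminus\mathcal T_r$ differs from $\{i\in\mathcal M:\tau|h_i|\le\vartheta_r\}$ in $o(K)$ indices. This is clear for $r=0$. If it holds for $r-1$, then by (P3) every limit point of $\vartheta$ in round $r$ solves (9).

When $\vartheta_{r-1}>0$, the function $\mathbb E[\min(V^2/\vartheta^2,1);\tau V\le\vartheta_{r-1}]$ decreases strictly from $\Pr(\tau V\le\vartheta_{r-1})$ to zero, because $V$ has mass near zero. So (9) has a positive root exactly when $\Pr(\tau V\le\vartheta_{r-1})>\rho$, and that root is unique. In this case (P2) excludes the root zero. In all cases, $\vartheta\to\vartheta_r$.

Almost surely $\min(V,\vartheta_r)\ne\tau V$. Hence, by (P3) and with $o(K)$ exceptions, an unverified user passes exactly when $\min(|h_i|,\vartheta_r)<\tau|h_i|$, that is, when $\tau|h_i|>\vartheta_r$. The recursion (9) is monotone, so $\vartheta_r\le\vartheta_{r-1}$. This completes the induction.

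If $\vartheta_r$ has a positive limit, then (9) gives $\rho\le\rho^*$. So $\rho>\rho^*$ implies $\vartheta_r\to0$. Then $\Pr(\tau V\le\vartheta_{r-1})<\rho$ for some $r$, and (P1) gives exact recovery.

If $\rho<\rho^*$, choose $\vartheta'>0$ at which the expectation in (10) exceeds $\rho$. Induction in (9) gives $\vartheta_r>\vartheta'$ for all $r$. The limiting ratio is therefore at most $\Pr(\tau V>\vartheta')<1$. ∎

*Proof of Theorem 5:* Lemma 1 gives
$$\|\hat{\mathbf h}^1\|_1\le N(\mathbf P_{\mathcal M}\mathbf h_{\mathcal M})=(1+o(1))K\sqrt{\rho\,\mathbb EV^2}.$$
Part (a) follows from Theorem 3.

In part (b), the case $\rho>1$ is (P1). Let $\rho<1$, put $u_r=1-|\mathcal T_r|/K$, and fix $\zeta>0$ with $\rho<1-2\zeta$. If $u=|\mathcal U|/K\ge\rho$, then
$$\Phi(\mathbf e')\ge\|(\mathbf h-\mathbf e')_{\mathcal U}\|_1+\sqrt{\rho/u}\,\|\mathbf e'_{\mathcal U}\|_1\ge K\sqrt{\rho u},$$
with equality at $\mathbf e'=\mathbf h_{\mathcal U}$. Define $\psi(u)=\sqrt{\rho u}+(1-\tau)(1-u)$. By (18) and Theorem 3,
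$$\psi(u_r)\le\psi(1)+o(1)$$
uniformly over all $r$ with $u_r\ge\rho$. Since $\tau\le1/2$, the function $\psi$ is strictly decreasing on $[\rho,1]$. Thus, for large $K$, no $u_r$ lies in $[1-2\zeta,1-\zeta]$.

The sequence cannot jump over this interval either. Consider a round that starts with $u>1-\zeta$. By (P2) and (P3), $\vartheta$ is bounded away from zero and $\rho\vartheta^2=u\min(1,\vartheta^2)+o(1)$, which forces $\vartheta>1$. Then (P3) gives $\|\hat{\mathbf h}_{\mathcal U}\|^2=o(K)$. Every user that passes has $|\hat h_i|>1-\tau$, so this round verifies only $o(K)$ users, uniformly in the round.

Hence $u_r>1-\zeta$ for every $r$. Since $\zeta$ is arbitrarily small, part (b) follows. ∎
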